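# On Exact Model Protection in High-Dimensional Quadratic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning clients that upload model increments are known to be protected against a particular family of eavesdroppers. We ask how much protection survives against the best eavesdropper. We consider strongly convex quadratic objectives with a common Gaussian minimizer, full participation and a public initial model. The adversary intercepts each upload of one client with probability $\gamma>0$ and computes exactly. For i.i.d. rotation-invariant clients with a nondegenerate spectrum, as the dimension $d$ grows, the protection after $1\ll t\ll d$ rounds converges to an explicit positive constant that does not depend on $\gamma$. It stays bounded away from zero up to $(1-\varepsilon)d$ intercepted uploads and tends to zero after any $d+1$. For Gaussian least squares with one local step, the constant solves a quadratic equation, and a discounted sum of the increments attains it when $\gamma=1$. Finally, client sampling can remove the protection when the schedule is visible and the server step is small.

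## I. Introduction

In Federated Learning (FL), clients train a shared model by exchanging updates with a server [2]. Most work on the resulting privacy risks concerns the training data [3]. However, the trained model is valuable in itself, and a party listening to a client's uplink may try to copy it.

Maity and Chakrabarti [1] measured the *protection* of a client's model by the mean squared error of such an eavesdropper. Once training converges, uploading the model gives no protection. For clients that upload increments, a scheme they call FLIP, they derived a lower bound that can remain positive even when every upload is intercepted. That bound concerns a prescribed estimation recursion, and it depends on how well the adversary estimates the server's hidden movement, a question left open in [1]. It therefore does not tell us whether FLIP hides the model or only defeats one type of attack.

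Related work does not settle this question. Maity and Mai [4] also analyze a fixed family of estimators. Kherani and Mitra [5] protect the model by modifying the uploads with the help of a secret channel. The closest result on message counts is due to Driouich *et al.* [6], whose adversary sees *both* directions of the link. For least squares, they show that $d+1$ exchanges reveal the client's optimal model and that $\Omega(d)$ can be necessary. Our adversary never sees the points at which the increments are computed.

We study quadratic objectives with a common Gaussian minimizer and allow the adversary to use any estimator. Our contributions are as follows.

- For strongly convex federations of unknown orientation under full participation, we prove finite-dimensional lower bounds against all adversaries (Theorem 1).
- When the clients are also i.i.d. with a nondegenerate spectrum, we find the exact limiting protection for $1\ll t\ll d$. A matching attack shows that no lower bound can be larger. We also show that the protection disappears at a sharp threshold of $d$ intercepted uploads (Theorem 2).
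- We show that full participation cannot be dropped. With client sampling, a visible schedule and a small server step, a number of rounds independent of $d$ reveals the model to any given accuracy (Proposition 2).
- For Gaussian least squares with one local step, we give the protection in closed form. The running-sum estimator of [1] can overstate it by an arbitrarily large factor (Corollary 1).

Several of our tools are established. Reduction to a linear span by rotations is familiar from oracle complexity [7]. The eigenvector calculation uses free subordination [8], Haagerup's resolvent factorization [9] and the averaging argument of quantum ergodicity [10]. Related two-resolvent quantities appear in [11]. The attack at the threshold begins with a form of Prony's method.

**Notation:** The superscripts $a,c,s$ refer to the adversary, the tapped client and the server. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $D_v$ for the diagonal matrix with diagonal $v$.

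## II. Problem Formulation

### A. Federated Learning Architecture

There are $N\ge2$ clients, with objectives $\frac12(x-x^\star)^\top H_i(x-x^\star)$ on $\mathbb R^d$. On receiving $x^s_t$, client $i$ uploads the increment
$$\xi^i_t=G_i(x^\star-x^s_t),$$
where $G_i$ is symmetric. For example, $K$ gradient steps of size $\eta$ give $G_i=I-(I-\eta H_i)^K$, and a proximal step gives $G_i=I-(I+\eta H_i)^{-1}$.

The server starts from the public model $x^s_0=0$. In each round it samples $n=pN$ clients uniformly and adds $\theta\in(0,1]$ times their average increment to its model. Except in Section III-C, we take $p=1$. Client 1 is tapped. With $G=\frac1N\sum_iG_i$, its uploads and its model are
$$\xi_t=G_1(I-\theta G)^tx^\star,\qquad x^c_{t+1}=x^s_t+\xi_t. \tag{1}$$

We use two assumptions.

**(A1)** For a constant $a>0$, we have $aI\preceq G_i\prec I$. The law of $(G_1,\dots,G_N)$ is invariant under simultaneous orthogonal conjugation. The minimizer $x^\star\sim\mathcal N(0,I/d)$ is independent of these matrices.

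**(A2)** The $G_i$ are i.i.d. and almost surely have simple spectra. As $d\to\infty$, their empirical spectral laws converge weakly in probability to a deterministic law $\varrho$ with no atom of mass greater than $1-1/N$.

Any fixed federation satisfies the invariance in (A1) after one uniformly random rotation. Since $G_1$ is invertible, the tapped client's own objective determines $x^\star$. Any protection must therefore come from the form of its uploads.

### B. Adversary Eavesdropping Model

As in [1], each upload is intercepted with probability $\gamma\in(0,1]$, independently of everything else. Let $\mathcal T_t\subseteq\{0,\dots,t-1\}$ be the set of intercepted rounds. The adversary knows the algorithm and all the distributions above, but not the realizations of $G_i$ and $x^\star$. The protection is
$$\mathcal P_t=\inf\mathbb E\|x^c_t-x^a_t\|^2,$$
where the infimum is over all measurable functions $x^a_t$ of $\mathcal T_t$ and $(\xi_k)_{k\in\mathcal T_t}$. As $\mathbb E\|x^\star\|^2=1$, this is a relative error. The parameters $N,a,\theta,\gamma$ remain fixed as $d$ grows.

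For a fixed finite set $\mathcal T$, let $\mathcal E(\mathcal T)$ be the minimum mean squared error of $x^\star$ given $(\xi_k)_{k\in\mathcal T}$. Since $x^\star-x^c_t=(I-G_1)(I-\theta G)^{t-1}x^\star$, the triangle inequality gives
$$\Big|\sqrt{\mathcal P_t}-\sqrt{\mathbb E\,\mathcal E(\mathcal T_t)}\Big|\le(1-\theta a)^t. \tag{2}$$
Thus it suffices to study $\mathcal E$.

## III. Protection Analysis

### A. Lower Bounds against All Adversaries

We first show that the adversary gains nothing by leaving the span of its observations.

**Lemma 1.** *Under (A1),* $\mathcal E(\mathcal T)\ge\mathbb E\operatorname{dist}^2\big(x^\star,\operatorname{span}\{\xi_k:k\in\mathcal T\}\big)$.

*Proof.* Let $Y$ be the list of intercepted uploads, $\Pi_Y$ the projection onto their span, and $U_Y=2\Pi_Y-I$. Let $O$ be an independent Haar orthogonal matrix. By (A1), $(Ox^\star,OY)$ has the law of $(x^\star,Y)$. Given $(x^\star,Y)$, the matrix $OU_Y$ is also Haar, and $U_YY=Y$. Hence
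$$(x^\star,Y)\overset{d}{=}(OU_Yx^\star,OY)=(U_{OY}Ox^\star,OY)\overset{d}{=}(U_Yx^\star,Y).$$
It follows that $\mathbb E[(I-\Pi_Y)x^\star\mid Y]=0$. The optimal estimate $\mathbb E[x^\star\mid Y]$ therefore lies in the span. ∎

Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_j$. Define
$$s_j=\sin^2\angle(u_j,G_1u_j)=1-\frac{(u_j^\top G_1u_j)^2}{\|G_1u_j\|^2},$$
and let $s_{(1)}\le\dots\le s_{(d)}$ be these numbers in increasing order. The next theorem shows that protection comes from the angles by which the client turns the server's eigenvectors.

**Theorem 1.** *Assume (A1) and $p=1$, and let $|\mathcal T|=m$.*

*(i) We have*
$$\mathcal E(\mathcal T)\ge\mathbb E\Big[\frac1d\sum_{j=1}^ds_j\Big]-\frac{14}{a^4}\sqrt{\frac{m+1}{d}}.$$

*(ii) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon>0$, depending only on $\varepsilon$, such that $m\le(1-\varepsilon)d$ implies*
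$$\mathcal E(\mathcal T)\ge C_\varepsilon a^2\,\mathbb E\Big[\frac1d\sum_{j\le\varepsilon d/2}s_{(j)}\Big].$$

*Proof.* Condition on the matrices and work in the basis $(u_j)$. Then $x^\star$ becomes $c\sim\mathcal N(0,I/d)$, and $G_1$ becomes a symmetric matrix $W$ with columns $w_j$. By (1), the intercepted uploads span $WD_c\mathcal F$, where
$$\mathcal F=\operatorname{span}\big\{\big((1-\theta\lambda_j)^k\big)_{j\le d}:k\in\mathcal T\big\}.$$
This space has dimension at most $m$ and does not depend on $c$. By Lemma 1, it suffices to bound the distance from $c$ to $WD_c\mathcal F$.

*(i)* Put $f^\star_j=W_{jj}/\|w_j\|^2\le1/a$ and $Z=I-WD_{f^\star}$. Column $j$ of $Z$ is orthogonal to $w_j$ and has squared norm $s_j$. Thus $B=WZ$ has zero diagonal, and $\|B\|\le2/a$.

Adjoin $f^\star$ to $\mathcal F$, which can only decrease the distance. Let $\Pi$ project onto $WD_c\mathcal F$. Since $c-Zc$ lies in this space,
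$$\operatorname{dist}^2(c,WD_c\mathcal F)=\|Zc\|^2-\|\Pi Zc\|^2,\qquad \mathbb E\|Zc\|^2=\frac1d\sum_js_j. \tag{3}$$

Write $c_j=\sigma_jb_j$, where $b_j=|c_j|$ and the $\sigma_j$ are independent signs. Let $Q$ project onto $D_b\mathcal F$, and set $y=D_\sigma BD_\sigma b$. For $v$ in the range of $Q$,
$$\langle Zc,WD_\sigma v\rangle=\langle Qy,v\rangle\le a^{-1}\|Qy\|\,\|WD_\sigma v\|.$$
Hence $\|\Pi Zc\|\le\|Qy\|/a$.

Now put $\Delta_j=\sum_lB_{jl}^2b_l^2$. Because $B$ has zero diagonal, averaging over the signs gives
$$\mathbb E_\sigma\langle v,y\rangle^2=\sum_{j<l}(v_jB_{jl}b_l+v_lB_{lj}b_j)^2\le2\sum_jv_j^2\Delta_j.$$
The projection $Q$ does not depend on the signs. Summing over an orthonormal basis of its range, we obtain
$$\mathbb E_\sigma\|Qy\|^2\le2\sum_jQ_{jj}\Delta_j\le2\sqrt{m+1}\,\Big(\sum_j\Delta_j^2\Big)^{1/2}.$$
Minkowski's inequality and $\mathbb Eb_l^4=3/d^2$ give $\mathbb E\Delta_j^2\le3\|B\|^4/d^2$. Therefore $\mathbb E\|\Pi Zc\|^2\le8\sqrt3\,a^{-4}\sqrt{(m+1)/d}$, and (3) proves (i).

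*(ii)* Return to the original $\mathcal F$. Let $g=\sqrt d\,c$, and now put $B=W^{-1}$ and $y_j=(Bg)_j/g_j$. Choose $h>0$ with $\mathbb P(|g_1|<h)=\varepsilon/4$, and let $J=\{j:|g_j|\ge h\}$. By Markov's inequality, $|J|\ge(1-\varepsilon/2)d$ with probability at least $1/2$. Condition on such a set $J$.

Let $Q$ project, within $\mathbb R^J$, onto the orthogonal complement of the restriction of $\mathcal F$ to $J$. Its rank is at least $\varepsilon d/2$. For every $f\in\mathcal F$,
$$\|c-WD_cf\|^2\ge a^2\sum_jc_j^2(y_j-f_j)^2\ge\frac{a^2h^2}{d}\|Qy_J\|^2. \tag{4}$$

Given $J$, the $g_j$ remain independent and symmetric. For $j\in J$ and $l\ne j$, the expectation of $g_l^2/g_j^2$ is a constant $k_1$ if $l\in J$, and a constant $k_2>0$ otherwise. Both depend only on $\varepsilon$, and $k_1>1$ by the strict Cauchy–Schwarz inequality. Put $k_0=\min\{k_1-1,k_2\}$.

For $v\in\mathbb R^J$, the terms of $\langle v,y_J\rangle$ belonging to different unordered pairs $\{j,l\}$ carry different products of signs. They are therefore centered and uncorrelated, and
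$$\begin{aligned}\operatorname{Var}\langle v,y_J\rangle&=\sum_{\substack{j<l\\ j,l\in J}}B_{jl}^2\big(k_1v_j^2+k_1v_l^2+2v_jv_l\big)+k_2\sum_{j\in J,\,l\notin J}B_{jl}^2v_j^2\\&\ge k_0\sum_{j\in J}v_j^2\sum_{l\ne j}B_{jl}^2.\end{aligned}$$
Writing $e_j$ for the coordinate vectors and using $\|W\|\le1$,
$$\sum_{l\ne j}B_{jl}^2=\|Be_j-B_{jj}e_j\|^2\ge\|e_j-B_{jj}w_j\|^2\ge s_j.$$
Consequently
$$\mathbb E\big[\|Qy_J\|^2\mid J\big]\ge k_0\sum_{j\in J}Q_{jj}s_j\ge k_0\sum_{j\le\varepsilon d/2}s_{(j)},$$
because the $Q_{jj}$ lie in $[0,1]$ and sum to at least $\varepsilon d/2$. With (4), this proves (ii) for $C_\varepsilon=h^2k_0/2$. ∎

### B. The Exact Protection and Its Duration

Under (A1) and (A2), the spectral law of $G$ converges to the law $\nu$ of the average of $N$ free variables with law $\varrho$. The measure $\nu$ is absolutely continuous (see the Appendix). Let $S(z)=\int(z-x)^{-1}\nu(dx)$, and define for $\nu$-almost every $x$
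$$V(x)=\frac{N-1}{|S(x+i0)|^2},\qquad \phi_1(x)=x,\qquad \phi_2(x)=x^2+V(x).$$
We can now state the main result.

**Theorem 2.** *Assume (A1), (A2) and $p=1$, and let*
$$P^\star=\int\frac{N-1}{N-1+x^2\,|S(x+i0)|^2}\,\nu(dx). \tag{5}$$
*Then $P^\star>0$, and the following hold as $d\to\infty$ and $t=t(d)\to\infty$.*

*(a) If $t/d\to0$, then $\mathcal P_t\to P^\star$.*

*(b) If $\limsup\gamma t/d<1$, then $\liminf\mathcal P_t>0$.*

*(c) We have $\sup_{|\mathcal T|=d+1}\mathcal E(\mathcal T)\to0$. In particular, $\mathcal P_t\to0$ if $\liminf\gamma t/d>1$.*

*Proof.* **Lower bounds.** Apply Proposition 3(ii) of the Appendix, approximating $\phi_2$ in $L^2(\nu)$ by continuous functions. It shows that the empirical law of the pairs $(u_j^\top G_1u_j,\|G_1u_j\|^2)$ converges in probability to the law of $(x,\phi_2(x))$ under $\nu$.

The second coordinates are at least $a^2$, so the empirical law of the $s_j$ converges to the law of $V/\phi_2$. This law has mean $P^\star$ and no atom at zero. In particular, $P^\star>0$. Theorem 1(i) and (2) give $\liminf\mathcal P_t\ge P^\star$ in (a).

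In (b), there is $\varepsilon>0$ such that $|\mathcal T_t|\le(1-\varepsilon)d$ with probability tending to one. Choose $\delta>0$ such that $\nu\{V/\phi_2\le\delta\}<\varepsilon/4$. Then $\sum_{j\le\varepsilon d/2}s_{(j)}\ge\delta(\varepsilon d/4-1)$ with probability tending to one. Theorem 1(ii) and (2) prove (b).

**The matching attack in (a).** A linear combination $\sum_kb_k\xi_k$ equals $G_1f(G)x^\star$, where $f(x)=\sum_kb_k(1-\theta x)^k$. Its mean squared error is $\mathbb E\frac1d\|I-G_1f(G)\|_F^2$. For fixed $f$, Proposition 3(i) shows that this converges to
$$\int(1-2xf+\phi_2f^2)\,d\nu=P^\star+\int\Big(f-\frac{x}{\phi_2}\Big)^2\phi_2\,d\nu. \tag{6}$$

We use Müntz's theorem [14]: if a set of positive integers $k$ satisfies $\sum1/k=\infty$, then the monomials $y^k$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at zero. The set of all intercepted rounds has density $\gamma$ almost surely, so its positive elements satisfy this condition. Since $\nu$ has no atoms, the available functions $f$ are dense in $L^2(\phi_2\nu)$. That space contains $x/\phi_2$, because $x^2\le\phi_2$.

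Fix $T$. For each of the finitely many values of $\mathcal T_T$, choose an available $f$ that minimizes the last integral in (6). This minimum is at most one and tends to zero almost surely as $T\to\infty$. Letting $d\to\infty$ and then $T\to\infty$ gives $\limsup\mathcal P_t\le P^\star$.

**The attack in (c).** First, $G$ almost surely has a simple spectrum. Indeed, given their eigenvalues, $G_i=O_i\Lambda_iO_i^\top$, where the $\Lambda_i$ are diagonal with strictly increasing entries and the $O_i$ are independent and Haar on $SO(d)$. The discriminant of $G$ is analytic in $(O_i)$ and nonzero when all $O_i=I$. It is therefore nonzero almost surely.

Put $y_j=1-\theta\lambda_j>0$ and $v_j=(u_j^\top x^\star)G_1u_j$. The $v_j$ are almost surely linearly independent, and
$$\xi_k=\sum_jy_j^kv_j.$$
From $d+1$ uploads, the adversary finds a nontrivial relation $\sum_{k\in\mathcal T}b_k\xi_k=0$. The polynomial $\sum_kb_ky^k$ then vanishes at every $y_j$. By Descartes' rule of signs it has at most $d$ positive roots, so it identifies the $y_j$. The same rule shows that $(y_j^k)$ is invertible for any $d$ distinct exponents. The adversary thus recovers all $\lambda_j$ and $v_j$, and hence $\sum_jv_j=G_1x^\star$.

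It remains to undo $G_1$. Observe that
$$G_1^2=\sum_j\|G_1u_j\|^2\,\frac{v_jv_j^\top}{\|v_j\|^2}.$$
Only the scalars $\|G_1u_j\|^2$ are unknown, and Proposition 3 predicts them from the eigenvalues. For a continuous $\psi:[0,1]\to[a^2,1]$, let the adversary compute
$$\widehat G=\Big(\sum_j\psi(\lambda_j)\frac{v_jv_j^\top}{\|v_j\|^2}\Big)^{1/2},\qquad x^a=\widehat G^{-1}\sum_jv_j.$$
Then $\widehat G^2=G_1\big(\sum_j\psi(\lambda_j)\|G_1u_j\|^{-2}u_ju_j^\top\big)G_1$. In particular, $\widehat G$ depends on neither $x^\star$ nor $\mathcal T$, and
$$\widehat G\succeq a^2I,\qquad\|\widehat G^2-G_1^2\|_F^2\le a^{-4}\sum_j\big(\psi(\lambda_j)-\|G_1u_j\|^2\big)^2.$$

For $X=\widehat G-G_1$, we have $\widehat GX+XG_1=\widehat G^2-G_1^2$. Taking the Frobenius inner product with $X$ gives $a\|X\|_F\le\|\widehat G^2-G_1^2\|_F$. Since $x^\star-x^a=\widehat G^{-1}Xx^\star$, Proposition 3(ii) yields
$$\limsup_{d\to\infty}\mathbb E\|x^\star-x^a\|^2\le a^{-10}\int(\phi_2-\psi)^2d\nu.$$
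As $a^2\le\phi_2\le1$, the right side can be made arbitrarily small. The statement about $\mathcal P_t$ follows from (2) and the law of large numbers. ∎

*Remark 1.* Neither $\gamma$ nor $\theta$ appears in (5). The interception probability determines how long the protection lasts, but not its level. Part (c) also shows that the final protection of [1], which takes $t\to\infty$ first, tends to zero with growing dimension against the optimal adversary.

*Remark 2.* The attack in (c), and the attack in (a) when $\gamma<1$, may need high numerical precision. The lower bounds also hold for adversaries with limited precision.

Formula (5) extends to clients with fewer samples than parameters, if the limits are taken one after the other.

**Proposition 1.** *Assume (A1), (A2) and $p=1$, but allow $a=0$ and repeated eigenvalues. Then $\liminf_d\mathcal P_t$ and $\limsup_d\mathcal P_t$ both tend to $P^\star$ as $t\to\infty$.*

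*Proof.* Lemma 1, Proposition 3 and the attack in (a) use neither of the dropped conditions. In place of (2), we use
$$\limsup_d\mathbb E\|x^c_t-x^\star\|^2\le\int(1-\theta x)^{2t-2}d\nu,$$
which tends to zero as $t\to\infty$.

For the lower bound, fix $\mathcal T$. The inner products among $x^\star$ and the uploads are Gaussian quadratic forms with conditional variance $O(1/d)$. By Proposition 3(i), they converge in probability. The limiting Gram matrix of the uploads has entries $\int(1-\theta x)^{k+l}\phi_2\,d\nu$. It is nonsingular, since $\nu$ has no atoms and $\phi_2>0$ almost everywhere. The squared distance in Lemma 1 therefore converges in probability to the minimum of (6) over the available $f$, which is at least $P^\star$. Fatou's lemma completes the proof. ∎

### C. FL with Client Sampling

It is suggested in [1] that the server may improve protection by tuning $p$. For $p=1$, the value $P^\star$ is the same for every server step. For $p<1$, a small server step can remove the protection.

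**Proposition 2.** *Assume (A1) and $1\le n<N$, and let the adversary also observe which clients are sampled. For every $\varepsilon>0$ there are $T$ and $\theta_0>0$, depending only on $N,n,a,\gamma,\varepsilon$, with the following property. If $\theta\le\theta_0$, the first $T$ rounds yield an estimate with $\mathbb E\|x^\star-x^a\|^2\le\varepsilon$.*

*Proof.* Choose $k\ge1$ with $(1-a)^{2k+2}\le\varepsilon/4$. For $j=0,\dots,k$, let *block $j$* be the schedule that runs once through the $n$-subsets containing client 1, and then $j$ times through the other $n$-subsets, in fixed orders. This block multiplies $x^\star-x^s$ by
$$\Phi_j=I-\theta L_j+O(\theta^2),\qquad L_j=\ell G_1+(\ell'+j\ell'')\sum_{i\ne1}G_i.$$
Here $\ell,\ell''>0$ and $\ell'\ge0$ depend only on $N$ and $n$. All error terms are in operator norm and are uniform in $d$.

Choose $T$ so that the following event has probability at least $1-\varepsilon/2$: before round $T$, each block occurs $k+1$ times in a row, and the first upload of each repetition is intercepted. This event is independent of $x^\star$. If it fails, the adversary outputs zero.

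Otherwise, let the run of block $j$ start at round $t_j$. The adversary knows $G_1\Phi_j^l(x^\star-x^s_{t_j})$ for $l=0,\dots,k$, and $x^\star-x^s_{t_j}=(I+O(T\theta))x^\star$. Finite differences give
$$G_1\Big(\frac{I-\Phi_j}{\theta}\Big)^l(x^\star-x^s_{t_j})=\big(G_1L_j^l+O(\theta)\big)x^\star.$$
The matrix $L_j^l$ is a polynomial in $j$ of degree at most $k$. Lagrange extrapolation to $j=-\ell'/\ell''$ therefore gives $(G_1^{l+1}+O(\theta))x^\star$ for every $l\le k$. A fixed linear combination of these vectors equals
$$\big(I-(I-G_1)^{k+1}+O(\theta)\big)x^\star.$$
For small $\theta$, its mean squared error is at most $\varepsilon/2$. ∎

## IV. Results for Least Squares

Let each client hold $\lfloor rd\rfloor$ independent standard Gaussian feature vectors with noiseless labels, where $r>1/N$. Let $H_i$ be its sample second-moment matrix. Take $\theta=1$ and $0<\eta<(1+r^{-1/2})^{-2}$.

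We condition each client's data on the spectrum of $\eta H_i$ lying in a fixed compact subinterval of $[0,1)$, bounded away from zero if $r>1$. The interval can be chosen so that this event has probability tending to one [15]. Theorem 2 then applies for $r>1$, and Proposition 1 applies for every $r>1/N$.

**Corollary 1.** *For $K=1$ and $p=1$, the protection $P^\star$ is the positive root of*
$$P^2+(Nr+N-2)P=N-1. \tag{7}$$
*Suppose also that $\gamma=1$, and put $\kappa=(N-1)/(Nr)$. As $d\to\infty$ and then $t\to\infty$, the discounted sum*
$$x^a_t=\sum_{k<t}(1+\eta\kappa)^{-k-1}\xi_k$$
*attains the error $P^\star$, whereas the plain sum $\sum_{k<t}\xi_k$ has error $(N-1)/(Nr-1)$.*

*Proof.* Under $\nu$, the variable $h=x/\eta$ has the Marchenko–Pastur law with ratio $q=1/(Nr)<1$. Its Cauchy transform $S_q$ satisfies [15]
$$qzS_q^2-(z+q-1)S_q+1=0.$$
Inside the support the two roots are complex conjugates, so $|S_q(h+i0)|^2=1/(qh)$. Hence $V(x)=\eta\kappa x$ and $P^\star=-\kappa S_q(-\kappa)$. Substituting $z=-\kappa$ gives (7).

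The minimizer in (6) is
$$\frac{x}{\phi_2(x)}=\frac1{x+\eta\kappa}=\sum_{k\ge0}\frac{(1-x)^k}{(1+\eta\kappa)^{k+1}},$$
and the series converges uniformly on $[0,1]$. This proves the claim for the discounted sum. For the plain sum, $f$ tends to $1/x$ uniformly on the support of $\nu$. Its error is therefore $\int Vx^{-2}d\nu=-\kappa S_q(0)=\kappa/(1-q)$. ∎

The plain sum is the estimator of [1] when $p=\gamma=1$, the initial model is known, and the estimated client–server mismatch is set to zero. As $Nr\downarrow1$, its error diverges while $P^\star$ stays below one.

The table evaluates these formulas for $N=8$. It also lists the best multiple of the first upload, whose limiting error is $1/(1+r)$ because $\frac1d\operatorname{tr}H_1\to1$ and $\frac1d\operatorname{tr}H_1^2\to1+1/r$.

| Client samples per parameter, $r$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Plain sum [1] | 7.000 | 2.333 | 1.000 | 0.467 | 0.226 |
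| First upload, rescaled | 0.800 | 0.667 | 0.500 | 0.333 | 0.200 |
| Optimal adversary, $P^\star$ | 0.796 | 0.657 | 0.483 | 0.314 | 0.183 |

For $r=2$, the first upload leaves an error of $0.333$. A further $o(d)$ uploads can reduce it only to $0.314$, yet $d+1$ uploads reduce it to $o(1)$.

*Remark 3.* For $r>1$, many local steps weaken the protection. Taking $f=1$ in (6) gives $P^\star\le\big(1-\eta(1-r^{-1/2})^2\big)^{2K}$.

## V. Conclusion

For fully participating, i.i.d. rotation-invariant quadratic clients with a common minimizer, increments protect the model against every eavesdropper, even when the initial model is public and no upload is missed. Formula (5) gives the exact level of this protection in high dimension. Under strong convexity, the protection ends at $d$ intercepted uploads. We have not determined its value when the number of intercepted uploads is a fixed fraction of $d$, or under client sampling with a fixed server step. Noisy labels and nonquadratic objectives also remain open.

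## References

[1] D. Maity and K. Chakrabarti, "On model protection in federated learning against eavesdropping attacks," arXiv:2504.02114, 2025.

[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," *NeurIPS*, 2019.

[4] D. Maity and V. S. Mai, "Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems," arXiv:2409.09539, 2024.

[5] N. A. Kherani and U. Mitra, "ModShift: Model privacy via designed shifts," arXiv:2507.20060, 2025; "MaxModShift: Model privacy via designed shifts," arXiv:2608.09328, 2026.

[6] I. Driouich, C. Xu, G. Neglia, F. Giroire, and E. Thomas, "Local model reconstruction attacks in federated learning and their uses," arXiv:2210.16205, 2022.

[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

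[8] P. Biane, "Processes with free increments," *Math. Z.*, vol. 227, 1998.

[9] U. Haagerup, "On Voiculescu's R- and S-transforms for free non-commuting random variables," *Fields Inst. Commun.*, vol. 12, 1997.

[10] S. Zelditch, "Uniform distribution of eigenfunctions on compact hyperbolic surfaces," *Duke Math. J.*, vol. 55, 1987.

[11] Z. Bao, K. Schnelli, and Y. Xu, "Central limit theorem for mesoscopic eigenvalue statistics of the free sum of matrices," arXiv:2001.07661, 2020.

[12] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, vol. 264, 2006.

[13] S. T. Belinschi and H. Bercovici, "Atoms and regularity for measures in a partially defined free convolution semigroup," *Math. Z.*, vol. 248, 2004.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

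## Appendix

### A. Eigenvectors of the Server Matrix

Let $\mathsf g_1,\dots,\mathsf g_N$ be free self-adjoint variables with law $\varrho$ in a von Neumann algebra with tracial state $\tau$, and let $\mathsf g$ be their average. We use three known facts.

- For independent, orthogonally invariant, uniformly bounded matrices $G_i$ with limiting spectral law $\varrho$, the normalized trace of any polynomial in the $G_i$ converges in probability to $\tau$ of the same polynomial in the $\mathsf g_i$ [12].
- Voiculescu's $R$-transform, characterized by $z=1/S(z)+\mathcal R(S(z))$ for large $|z|$, is additive over free variables [9].
- For $N\ge2$, the $N$-fold free convolution of $\varrho$ has no singular continuous part. It has an atom only if $\varrho$ has an atom of mass greater than $1-1/N$ [13]. Thus $\nu$ is absolutely continuous.

**Proposition 3.** *Assume (A1) and (A2), allowing $a=0$ and repeated eigenvalues. Let $k\in\{1,2\}$. Then $V>0$ and $a^k\le\phi_k\le1$ hold $\nu$-almost everywhere. Moreover, for every continuous $\psi$ on $[0,1]$:*

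*(i)* $\frac1d\operatorname{tr}\big(G_1^k\psi(G)\big)\to\int\phi_k\psi\,d\nu$ *in probability;*

*(ii)* $\limsup_d\mathbb E\,\frac1d\sum_j\big(u_j^\top G_1^ku_j-\psi(\lambda_j)\big)^2\le\int(\phi_k-\psi)^2d\nu$.

*Proof.* **Step 1: resolvent identities.** For nonreal $z$, put
$$R_z=(z-\mathsf g)^{-1},\qquad\omega=z+\frac{N-1}{S(z)},\qquad M_z=N(\omega-\mathsf g_1)^{-1}.$$
Since $\operatorname{Im}\omega$ has the sign of $\operatorname{Im}z$, the function $M_z$ is analytic off the real line.

Let $\mathsf b=\mathsf g-\mathsf g_1/N$ and $\omega'=z+1/S-\omega/N$. For large $|z|$, additivity of the $R$-transform gives $\tau[M_z]=\tau[(\omega'-\mathsf b)^{-1}]=S$. We may therefore write
$$M_z=S(1+\alpha),\qquad(\omega'-\mathsf b)^{-1}=S(1+\beta),$$
where $\alpha,\beta$ are free, centered and of norm $O(1/|z|)$. Then
$$z-\mathsf g=S^{-1}\big[(1+\alpha)^{-1}+(1+\beta)^{-1}-1\big]=S^{-1}(1+\alpha)^{-1}(1-\alpha\beta)(1+\beta)^{-1}.$$
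Inverting and expanding gives
$$R_z=M_z+M_zT_zM_z,\qquad T_z=S^{-1}(\beta+\beta\alpha\beta+\beta\alpha\beta\alpha\beta+\cdots).$$

Let $D$ be a function of $\mathsf g_1$. Split it into $\tau[D]$ and a centered part. Alternating products of centered free variables have trace zero, so
$$\tau[DT_z]=0,\qquad\tau[DT_zDT_w]=\tau[D]^2\,\tau[T_zT_w].$$
For a polynomial $A$ in $\mathsf g_1$, it follows that
$$\tau[AR_z]=\tau[AM_z] \tag{8}$$
and $\tau[AR_zAR_w]=\tau[A^2M_zM_w]+\tau[AM_zM_w]^2\,\tau[T_zT_w]$. We eliminate $\tau[T_zT_w]$ using the case $A=1$:
$$\tau[AR_zAR_w]=\tau[A^2M_zM_w]+\Big(\frac{\tau[AM_zM_w]}{\tau[M_zM_w]}\Big)^2\big(\tau[R_zR_w]-\tau[M_zM_w]\big). \tag{9}$$
After clearing the denominator, (8) and (9) extend analytically to all nonreal $z,w$.

**Step 2: proof of (i).** Since $a^k\le\mathsf g_1^k\le1$, there is a function $\varphi_k$ with values in $[a^k,1]$ such that $\tau[\mathsf g_1^k\psi(\mathsf g)]=\int\varphi_k\psi\,d\nu$ for all continuous $\psi$. By asymptotic freeness and polynomial approximation, it suffices to show that $\varphi_k=\phi_k$.

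Put $\bar x=\tau[\mathsf g_1]$. By (8),
$$\int\frac{\varphi_1\,d\nu}{z-x}=\omega S-N=zS-1,\qquad\int\frac{\varphi_2\,d\nu}{z-x}=\omega(zS-1)-N\bar x.$$
The first identity gives $\varphi_1=x$. Subtracting $\int x^2(z-x)^{-1}d\nu=z(zS-1)-\bar x$ from the second gives
$$\int\frac{\varphi_2-x^2}{z-x}\,d\nu=(N-1)\Big(z-\bar x-\frac1{S(z)}\Big).$$
Take imaginary parts as $z\to x+i0$. At $\nu$-almost every $x$, the density $\nu'(x)$ is positive and $S(x+i0)$ is finite and nonzero. Stieltjes inversion yields
$$(\varphi_2-x^2)\,\nu'=(N-1)\,\nu'/|S|^2.$$
Hence $\varphi_2=\phi_2$ and $V>0$ almost everywhere.

**Step 3: proof of (ii).** After expanding the square and using (i), it remains to prove
$$\limsup_d\mathbb E\,\frac1d\sum_j(u_j^\top G_1^ku_j)^2\le\int\phi_k^2\,d\nu. \tag{10}$$
Fix $\delta>0$ and write $z=x+i\delta$. For real $y,y'$, a residue calculation gives
$$\operatorname{Re}\,\frac\delta\pi\int_{\mathbb R}\frac{dx}{(z-y)(\bar z-y')}=\frac{4\delta^2}{(y-y')^2+4\delta^2}=:\chi_\delta(y-y').$$
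Since $\chi_\delta\ge0$ and $\chi_\delta(0)=1$,
$$\begin{aligned}\sum_j(u_j^\top G_1^ku_j)^2&\le\sum_{j,l}(u_j^\top G_1^ku_l)^2\chi_\delta(\lambda_j-\lambda_l)\\&=\frac\delta\pi\int\operatorname{tr}\big[G_1^k(z-G)^{-1}G_1^k(\bar z-G)^{-1}\big]dx.\end{aligned}$$
Divided by $d$, the integrand is at most $\operatorname{dist}(z,[0,1])^{-2}$. By asymptotic freeness and dominated convergence, the left side of (10) is at most $\frac\delta\pi\int\tau[AR_zAR_{\bar z}]\,dx$, where $A=\mathsf g_1^k$.

We now apply (9) with $w=\bar z$. Let $\mathcal K_\delta(x)=\delta/(\pi(x^2+\delta^2))$ be the Poisson kernel, so that $\frac\delta\pi\tau[R_zR_{\bar z}]=\mathcal K_\delta*\nu$. We have
$$M_zM_{\bar z}=-\frac{N\operatorname{Im}M_z}{\operatorname{Im}\omega},\qquad\operatorname{Im}\omega\ge(N-1)\frac{|\operatorname{Im}S|}{|S|^2}.$$
Together with (8), these give
$$0<\tau[M_zM_{\bar z}]\le2|S(z)|^2,\qquad\frac{\tau[AM_zM_{\bar z}]}{\tau[M_zM_{\bar z}]}=\frac{\mathcal K_\delta*(\phi_k\nu)}{\mathcal K_\delta*\nu}.$$
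Using (9), $\|A\|\le1$ and the Cauchy–Schwarz inequality,
$$\frac\delta\pi\tau[AR_zAR_{\bar z}]\le\frac{2\delta}\pi|S(z)|^2+\frac{\big(\mathcal K_\delta*(\phi_k\nu)\big)^2}{\mathcal K_\delta*\nu}\le\frac{2\delta}\pi|S(z)|^2+\mathcal K_\delta*(\phi_k^2\nu).$$
Integrating over $x$ bounds the left side of (10) by
$$2\iint\chi_\delta(y-y')\,\nu(dy)\,\nu(dy')+\int\phi_k^2\,d\nu.$$
Since $\nu$ has no atoms, the double integral tends to zero as $\delta\downarrow0$. This proves (10). ∎
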